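# Stable but Not Scalable: Metastability in Load Balancing with Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dispatching policies for large heterogeneous systems are commonly validated by proving stability and then computing response time at a mean field fixed point. The JIQ-$(d_F,d_S)$ and JSQ-$(d_F,d_S)$ policies of Gardner et al., which divide jobs between fast and slow servers using two probabilities $p_F$ and $p_S$, were studied in this way. We ask whether stability at every large size keeps response time bounded as the number of servers $k$ grows.

It does not. For exponential service times, $p_S>0$, and all subcritical loads and routing probabilities outside a set of measure zero, we give explicit conditions separating three phases. Either all moments of response time are bounded in $k$, or the system is stable for all large $k$ but some moment is unbounded, or it is unstable for all large $k$. In part of the middle phase, mean response time grows at least exponentially in $k$. Under JIQ-$(2,2)$ near full load, when the slow servers hold over a third of the capacity, this can happen even though the mean field equations have a unique solution. The middle phase is absent when $p_F+p_S\ge1$, and there we prove that the mean field analysis is exact throughout the first phase.

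## 1 Introduction

A dispatcher in a large server farm can afford to query only a few servers per job. When speeds differ, careless querying can overload part of the system. Gardner, Abdul Jaleel, Wickeham and Doroudi [7] therefore proposed querying $d_F$ fast and $d_S$ slow servers. A job that finds no idle fast server goes to the slow class with probability $p_S$ if it finds an idle slow server, and with probability $1-p_F$ otherwise. They showed that suitable probabilities achieve maximal stability, and they computed mean response time under an asymptotic independence assumption.

Stability concerns one system size at a time, while the fixed point concerns an infinite system. Neither directly answers the operator's question: *if the system is stable at every large size, does its response time stay bounded as it grows?*

The difficulty lies in the two probabilities. When $p_S<1-p_F$, the slow class attracts more jobs the busier it is. It can then sustain both a mostly idle state and a fully busy one. In the mostly idle state the fast servers may be overloaded. A finite system eventually escapes this trap and clears its backlog, so it can be stable. But escape requires a constant fraction of the slow servers to be busy at once, which takes a time exponential in $k$.

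We call a policy *scalable* if every moment of its response time is bounded in $k$. Assuming exponential service times and $p_S>0$, we prove the following for both policy families.

- Outside a set of parameters of measure zero, three explicit inequalities decide whether the system is scalable, stable but not scalable, or unstable (Corollary 1).
- In an explicit part of the middle phase, a fraction of the time bounded away from zero is spent with an exponentially large backlog (Theorem 5).
- If $p_F+p_S\ge1$, the predictions of [7] are exact throughout the first phase (Theorem 7).

For JIQ-$(d_F,d_S)$ with $d_S\ge2$ near full load, we also show that a unique fixed point is no safeguard. When the slow servers hold enough of the capacity, the system can be stable for all large $k$ and the equations of [7] can have exactly one solution, while the true mean response time is at least exponential in $k$ (Theorem 6).

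Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the analysis, which Section 5 illustrates with examples. Section 6 gives a safe rule for choosing the routing probabilities, and Section 7 concludes.

## 2 Related Work

The mean field analysis of power-of-$d$ dispatching originates in [11, 15]. For heterogeneous servers, Mukhopadhyay et al. [13] sample every class and obtain maximal stability. The policies of [7] were generalized in [1], again assuming asymptotic independence. Luo and Zubeldia [10] study stability and heavy-traffic optimality for general heterogeneous policies. The full stability region was left open in [7]; Corollary 1 identifies it for large $k$, up to a null set, as a by-product.

Bounds that are uniform in system size are known in other models. Bramson [6] proves them for families of join-the-shortest-queue networks. Closest in method is the work of Mukherjee and Stolyar [12], who prove large-system stability of a non-monotone auto-scaling scheme by combining infinite queues with mean field limits. We borrow that combination. We also use the idea, familiar from stochastic persistence [4], of constructing a Lyapunov function from averages over all invariant measures, together with Hajek's drift argument [9].

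Metastability is classical in loss networks [2, 8], where queues cannot grow. Baccelli et al. [3] give networks that are transient at finite size although their mean field limit has equilibria. Stolyar and Yudovina [14] show that a natural load balancing rule can have a locally unstable fluid equilibrium. In random-access networks, slow transitions between activity states cause long delays in stable systems [5]. We know of no earlier result separating stability from scalability for the policies of [7].

## 3 Model

There are $k_c=q_ck$ servers in class $c\in\{F,S\}$, where $q_F+q_S=1$ and $k$ runs over values making these integers. Class-$c$ servers work in FCFS order, with exponential service times of rate $\mu_c$. We write $a_c=\mu_cq_c$ and normalize $a_F+a_S=1$. Jobs arrive as a Poisson process of rate $\lambda k$, with $0<\lambda<1$. We abbreviate $m=d_F$ and $n=d_S$, and write $\bar c$ for the class other than $c$. **Throughout, $p_S>0$.**

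**Definition 1** ([7]). Each job queries $m$ fast and $n$ slow servers, uniformly without replacement. It takes an idle queried fast server if there is one. Otherwise it is sent to the slow class with probability $p_S$ if some queried slow server is idle, and with probability $1-p_F$ if none is. All remaining jobs go to the fast class. Within its class, a job takes an idle queried server if possible. Failing that, it joins a uniformly chosen queried server under **JIQ-$(d_F,d_S)$**, and a shortest queried queue under **JSQ-$(d_F,d_S)$**. Ties are broken uniformly.

Results apply to both policies unless we say otherwise.

**Definition 2.** The system is *stable* if its empty state is positive recurrent. Let $T_k$ be the stationary response time. The policy is *scalable* if the system is stable for all large $k$ and $\limsup_k\mathbf E[T_k^j]<\infty$ for every $j$.

Let $N_c$ be the number of jobs in class $c$, and let $N=N_F+N_S$. Let $x$ and $y$ be the busy fractions of the fast and slow servers, and put
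$$h(y)=p_S(1-y^n)+(1-p_F)y^n .$$
The analysis of [7] starts from the equations
$$a_Fx+a_Sy=\lambda,\qquad a_Sy=\lambda x^mh(y).\tag{1}$$

Our conditions instead describe one class when the other is fully busy. For large $k$, class $c$ with busy fraction $z$ then receives jobs at rate $kH_c(z)$, where
$$H_F(z)=\lambda\big(1-(1-p_F)z^m\big),\qquad H_S(z)=\lambda h(z).$$
Let $z_c$ be the smallest $z\in[0,1]$ with $H_c(z)\le a_cz$, or $1$ if there is none. Define
$$\Delta_c=a_cz_c+a_{\bar c}-\lambda .$$
This is the surplus throughput when class $\bar c$ is saturated and class $c$ sits at its lowest equilibrium.

The letters $C$ and $\gamma$ denote positive constants that do not depend on $k$ and may change between uses.

## 4 Analysis

### 4.1 Systems with Infinite Queues

Let $s_i^c$ be the fraction of class-$c$ servers with at least $i$ jobs. We regard the state as a point of the compact space $E$ of pairs of nonincreasing sequences in $[0,1]$, with the product topology. The limit $\sigma_c=\lim_is_i^c$ is the fraction of queues that are infinite. We omit $c$ when it is clear.

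Define
$$I_F=\frac{\lambda}{q_F},\quad B_F=\frac{\lambda(1-h(y))}{q_F},\quad I_S=\frac{\lambda p_Sx^m}{q_S},\quad B_S=\frac{\lambda(1-p_F)x^m}{q_S}.$$
Jobs enter idle servers at rate $J=I(1-s_1^d)$ per server of the class. The average arrival rate at servers holding at least $i\ge1$ jobs is
$$\beta_i=Bs_1^{d-1}\ \text{ under JIQ},\qquad \beta_i=Bs_i^{d-1}\ \text{ under JSQ}.$$
The drift $b_i$ of $s_i$ is therefore
$$b_1=J-\mu(s_1-s_2),\qquad b_i=\beta_{i-1}s_{i-1}-\beta_is_i-\mu(s_i-s_{i+1})\quad(i\ge2).$$

These formulas describe $k=\infty$. For finite $k$ and a fraction $z$ of class $c$, replace $z^{d_c-1}$ by $\langle z\rangle=\prod_{j=1}^{d_c-1}(k_cz-j)^+/(k_c-j)$ and $z^{d_c}$ by $z\langle z\rangle$. This lowers each power by at most $O(1/k)$. We use the same symbols in both cases.

The arrival rate $\lambda_j$ at an individual server $j$ is bounded uniformly in $k$. Among the busy servers of a class, it is a nonincreasing function of the queue length $Q_j$.

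Put $g_{c,i}=\beta_i-\mu_c$. As $i\to\infty$ this decreases to $g_c=\beta_\infty-\mu_c$, the drift of a very long queue. The drift of $N_c/k$ is $D_c=q_c(J+\beta_1s_1-\mu_cs_1)$. We have
$$D_F+D_S=\lambda-a_Fx-a_Sy,\qquad \sum_{i\ge1}b_i^c=D_c/q_c-\sigma_cg_c,\tag{2}$$
and the partial sums in (2) are bounded.

Let $\mathcal L_k$ be the generator of the $k$-server system, with infinite queues allowed, and let $\mathcal L_\infty=\sum_{c,i}b_i^c\,\partial/\partial s_i^c$. Let $\mathcal I_k$ be the set of probability measures $\nu$ on the corresponding states such that $\nu(\mathcal L_k\varphi)=0$ for every $C^1$ function $\varphi$ of finitely many coordinates. Each $\mathcal I_k$ is compact. Since $\mathcal L_k\varphi\to\mathcal L_\infty\varphi$ uniformly, limit points of $\nu_k\in\mathcal I_k$ lie in $\mathcal I_\infty$.

Call $\nu$ *pure* if $(\sigma_F,\sigma_S)$ is almost surely constant. Every $\nu\in\mathcal I_k$ is a mixture of pure members of $\mathcal I_k$. To see this, test against $\varphi\cdot\chi(s_j^F,s_j^S)$ and let $j\to\infty$. The rates at level $j$ tend to zero boundedly, so $\nu(\chi(\sigma_F,\sigma_S)\mathcal L_k\varphi)=0$, and we may condition on $(\sigma_F,\sigma_S)$. For finite $k$, a pure measure is a stationary distribution of the countable chain formed by the finite queues.

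**Lemma 1.** *Let $\nu\in\mathcal I_k$ be pure. Then*

*(a) $\nu(D_c)=q_c\sigma_c\nu(g_c)$.*

*If $k=\infty$, write $\underline s_i$ for the essential infimum of $s_i$. Then also:*

*(b) If $\sigma_c<1$, then $\nu(g_c)<0$.*

*(c) Suppose $\sigma_c<1$, and $I_c\ge I$ and $B_c\ge B$ almost surely for constants $I,B\ge0$. Let $\underline b_i$ be $b_i$ evaluated at $\underline s$ with coefficients $I,B$. Then $\underline b_i\le0$ for all $i$.*

*(d) If $\sigma_{\bar c}=1$, then $s_1^c\ge z_c$ almost surely. If $p_F+p_S\le1$, then $x\ge z_F$ almost surely.*

*Proof.* Part (a) follows from (2) and $\nu(b_i)=0$.

For the remaining parts we use a minimum principle: if $b_i\ge f(s_i)$ almost surely and $f$ is continuous, then $f(\underline s_i)\le0$. Otherwise $\varphi=-((\underline s_i+\eta-s_i)^+)^2$ would have $\nu(\mathcal L_\infty\varphi)>0$ for small $\eta>0$.

(b) From $b_1^F\ge I_F(1-x)-\mu_Fx$ we get $\underline x>0$. Hence $I_c\ge\gamma$ for both classes. Now $b_1\ge\gamma(1-s_1)-\mu(s_1-\sigma)$ gives $\underline s_1>\sigma$.

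Put $\Phi(z)=-((\underline s_1-z)^+)^2$ and $A=(\underline s_1-\sigma)^2>0$. The function $\Phi$ is concave and nondecreasing, and $\Phi(s_1)-\Phi(\sigma)=A$ almost surely. Concavity gives
$$\sum_{i\ge2}\Phi'(s_i)(s_{i-1}-s_i)\ge A>\sum_{i\ge1}\Phi'(s_i)(s_i-s_{i+1}).$$
The second inequality is strict because of the last index $i$ with $s_i\ge\underline s_1$. Also
$$b_i\ge\beta_\infty(s_{i-1}-s_i)-\mu(s_i-s_{i+1})\qquad(i\ge2).$$
Testing against $\sum_{i=2}^L\Phi(s_i)$ and letting $L\to\infty$ yields $0>A\,\nu(\beta_\infty-\mu)$.

(c) The drift $b_i$ does not increase when we replace the coefficients by $I,B$ and every coordinate other than $s_i$ by its essential infimum. Apply the minimum principle.

(d) We may assume $\sigma_c<1$. Apply (c) with the coefficients that class $c$ has when class $\bar c$ is fully busy. These are valid lower bounds in the second case too, because there $h(y)\le1-p_F$. The value of $g_c$ at $\underline s$ with these coefficients is at most $\nu(g_c)<0$. Summing the inequalities $\underline b_i\le0$ using (2) gives $H_c(\underline s_1)\le a_c\underline s_1$. ∎

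The next lemma turns information about invariant measures into bounds for the actual system.

**Lemma 2.** *Let $k\le\infty$. Suppose there is a class $c$ such that every pure $\nu\in\mathcal I_k$ has $\nu(g_c)<0$, and those with $\sigma_c=0$ also have $\nu(g_{\bar c})<0$. If $k$ is finite, the $k$-server system is stable. If $k=\infty$, all sufficiently large systems are stable, and their response times satisfy $\mathbf P\{T>t\}\le Ce^{-\gamma t}$.*

*Proof.* When $k=\infty$, all constants below are uniform over sufficiently large systems.

*Time averages.* By Lemma 1(a), every $\nu\in\mathcal I_k$ has $\nu(g_c)<0$ and $\nu(D_c)\le0$. If $\nu(D_c)=0$, then $\sigma_c=0$ almost surely and $\nu(g_{\bar c})<0$. Thus the open sets
$$\{\nu:\ \nu(g_{c,L})<0,\ \ \nu(g_{\bar c,L}+LD_c)<0\}$$
increase with $L$ and cover $\mathcal I_k$. By compactness there are $L$ and $\delta>0$ for which both integrals are at most $-3\delta$ on $\mathcal I_k$.

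It follows that for some $t_0$, from every initial state, both functions have expected time average at most $-2\delta$ over $[0,t_0]$. Otherwise a limit of expected occupation measures, with $t_0\to\infty$, would be a member of $\mathcal I_k$ violating the bound. When $k=\infty$, we let the system size tend to infinity in this limit as well.

*A smoothed maximum.* For each class put
$$M=\frac1\theta\log\Big(\frac1{k_c}\sum_je^{\theta Q_j}\Big)\ge\frac{N_c}{k_c},\qquad w_j=\frac{e^{\theta Q_j}}{\sum_le^{\theta Q_l}}.$$
Concavity of the logarithm gives $\mathcal LM\le\sum_jw_j(\lambda_j-\mu1_{\{Q_j>0\}})+C\theta$. Servers with fewer than $L$ jobs have total weight at most $e^{\theta(L-M)}$. On the other servers, $w_j$ increases and $\lambda_j$ does not increase with $Q_j$. Chebyshev's sum inequality therefore gives
$$\mathcal LM_c\le g_{c,L}+C\theta+C\min\{1,e^{\theta(L-M_c)}\},$$
and likewise for $\bar c$. Fix $\theta$ with $C\theta\le\delta/2$.

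Let $A_j$ and $S_j$ count the queries and potential services at server $j$ during $[0,t_0]$. They are Poisson with bounded means. For $t\le t_0$,
$$e^{\theta|M(t)-M(0)|}\le\sum_jw_j(0)\big(e^{\theta A_j}+e^{\theta S_j}\big).$$
So increments of $M$ have a bounded exponential moment, as do those of $N_c/k$.

Put $Y=M_{\bar c}+LN_c/k$. By Dynkin's formula there is $K$ with the following properties over $[0,t_0]$.

- The expected change of $M_c$ is at most $-\delta t_0$ if $M_c(0)\ge K$.
- The expected change of $Y$ is at most $-\delta t_0$ if $M_{\bar c}(0)\ge K$, and is always at most some $C_1$.

*The Lyapunov function.* Let $V=Y+C_2\sqrt{R^2+M_c^2}$, with $R\ge K$. The function $z\mapsto\sqrt{R^2+z^2}$ has second derivative at most $1/R$. Its first derivative is at most $z/R$, and at least $1/2$ for $z\ge R$. Its expected change along $M_c$ is therefore always at most $C_3/R$, and at most $-\delta t_0/2+C_3/R$ when $M_c\ge R$.

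Choose $C_2\ge1$ with $C_2\delta t_0/2\ge C_1+\delta t_0$, and then $R$ with $C_2C_3/R\le\delta t_0/2$. The expected change of $V$ is at most $-\delta t_0/2$ unless $M_{\bar c}<K$ and $M_c<R$, in which case $V$ is bounded. As in [9], a Taylor expansion gives constants $\eta\in(0,\theta]$ and $\rho<1$ with
$$\mathbf E\,e^{\eta V(t_0)}\le\rho e^{\eta V(0)}+C.$$
Since $V$ has finite sublevel sets, the system is stable, and $\mathbf E\,e^{\eta V}\le C$ in stationarity.

In each class, $s_i\le\min\{1,e^{\theta(M-i)}\}\le e^{\eta(V-i)}$. An arrival joins a queue holding at least $i$ jobs with probability at most $C\,\mathbf E[s_i^F+s_i^S]\le Ce^{-\eta i}$. The bound on response time follows. ∎

### 4.2 Stability

**Theorem 1.** *If $\Delta_F>0$ and $\Delta_S>0$, the policy is scalable. Indeed, $\mathbf P\{T_k>t\}\le Ce^{-\gamma t}$ for all large $k$ and all $t$.*

*Proof.* Since $H_F(1)+H_S(1)=\lambda<1$, we can choose $c$ with $H_c(1)<a_c$. We check the hypothesis of Lemma 2 for a pure $\nu\in\mathcal I_\infty$.

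If $\sigma_c<1$, Lemma 1(b) gives $\nu(g_c)<0$. If $\sigma_c=1$, then
$$q_cg_c=\lambda-a_c-H_{\bar c}(s_1^{\bar c}),$$
and $s_1^{\bar c}\in[z_{\bar c},1]$ by Lemma 1(d). The function $H_{\bar c}$ is monotone, and at the two endpoints
$$H_{\bar c}(z_{\bar c})\ge a_{\bar c}z_{\bar c}>\lambda-a_c,\qquad H_{\bar c}(1)=\lambda-H_c(1)>\lambda-a_c.$$
So again $\nu(g_c)<0$.

Now let $\sigma_c=0$. If $\sigma_{\bar c}<1$, use Lemma 1(b). Otherwise parts (a) and (d) give
$$q_{\bar c}\nu(g_{\bar c})=\nu(D_F+D_S)\le-\Delta_c<0.\qquad∎$$

Stability can hold without any condition on $\Delta_S$. To show this we need one more inequality. Let $W=\sum_je^{-\theta Q_j}$, summed over class $c$, with infinite queues contributing zero. While the whole class is busy, its average arrival rate is $B_c$, and Chebyshev's sum inequality gives
$$\mathcal LW\le-\psi W,\qquad \psi=(1-e^{-\theta})B_c-(e^\theta-1)\mu_c.\tag{3}$$
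When a server of the class becomes idle, $W\ge1$.

**Theorem 2.** *If $\Delta_F>0$ and $\lambda(1-p_F)>a_S$, the system is stable for all large $k$.*

*Proof.* We apply Lemma 2 with finite $k$ and $c=F$. Let $\nu\in\mathcal I_k$ be pure. The state in which all finite queues are empty is accessible from every state. It is therefore recurrent and has positive mass under $\nu$.

Suppose $\sigma_F<1$. Since $\beta_\infty\le B_F\le I_F$, we have $J+\beta_1x\ge\beta_\infty$ in the fast class. Lemma 1(a) then gives
$$(1-\sigma_F)\nu(g_F)\le-\mu_F\nu(1-x)<0.$$

Suppose instead that $\sigma_F=1$. Then $B_S>\mu_S$, so (3) holds for the slow class with $\psi>0$ when $\theta$ is small. If any slow queues were finite, we could reach a state in which they are all so long that $W<1$. From there, by the supermartingale inequality, there is positive probability that no slow server ever becomes idle. This contradicts recurrence. Hence $\sigma_S=1$, and
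$$q_Fg_F=\lambda p_F-a_F<\lambda-1<0.$$

It remains to show that, for large $k$, $\sigma_F=0$ implies $\nu(g_S)<0$. Otherwise there are pure $\nu_k$, for arbitrarily large $k$, with $\sigma_F=0$ and $\nu_k(g_S)\ge0$. By Lemma 1(a),
$$\nu_k(D_F)=0,\qquad 0\le\nu_k(D_S)\le q_S\nu_k(g_{S,L})\quad\text{for every }L.$$
A limit point $\nu\in\mathcal I_\infty$ then satisfies $\nu(D_F)=0$ and $0\le\nu(D_S)\le q_S\nu(g_S)$.

On each pure component of $\nu$, the mean of $D_S-q_Sg_S$ is zero if $\sigma_S=1$ and positive otherwise, by Lemma 1(a,b). So $\sigma_S=1$ almost surely. Lemma 1(d) now gives $\nu(D_F+D_S)\le-\Delta_F<0$, a contradiction. ∎

**Theorem 3.** *The system is unstable for all large $k$ if $\Delta_F<0$, or if $\Delta_S<0$ and $\lambda(1-p_F)<a_S$.*

*Proof.* In either case some class $c$ has $\Delta_c<0$ and $H_c(1)<a_c$. For $c=F$, the second inequality holds because $z_F<1$ and $H_F$ is nonincreasing.

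Make all class-$\bar c$ queues infinite. Then $\beta_1\le B_c<\mu_c$ in class $c$. By Chebyshev's sum inequality, $\sum_jQ_j^2$ has negative drift outside a finite set, so class $c$ has a stationary law $\nu_k$.

Any limit point $\nu$ has $s_1^c\ge z_c$ almost surely and $\nu(H_c(s_1^c)-a_cs_1^c)=0$. The function $H_c(z)-a_cz$ is strictly decreasing or convex, vanishes at $z_c$, and is negative at $1$. It is thus negative on $(z_c,1]$, which forces $s_1^c=z_c$ almost surely. By (2),
$$q_{\bar c}\nu_k(B_{\bar c})-a_{\bar c}\longrightarrow-\Delta_c>0.$$

Fix a large $k$, and choose $\theta$ so that $\psi$ in (3), for class $\bar c$, has positive mean under $\nu_k$. Start class $c$ empty. By the ergodic theorem there is $R$ such that $\inf_t\int_0^t\psi>-R$ with probability at least $1/2$.

Now start the actual system with class $c$ empty and the class-$\bar c$ queues so long that $W(0)\le e^{-R}/4$. Such a state is reachable from the empty state. Class $c$ evolves as above until the first time $\tau$ at which a class-$\bar c$ server is idle. Up to $\tau$, the process $W(t)\exp\int_0^t\psi$ is a supermartingale. Hence $\mathbf P\{\tau=\infty\}\ge1/2-1/4$, and the empty state is transient. ∎

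### 4.3 Scalability

We next show that the slow servers can remain underused for an exponentially long time, regardless of the state of the fast servers.

**Lemma 3.** *Let $u\ge\lambda p_S/a_S$, $v\ge\lambda(1-p_F)/a_S$ and $0\le y_0<y_1<1$. Put $G(z)=vy_1^{n-1}z$ under JIQ and $G(z)=vz^n$ under JSQ. Suppose that*
$$u(1-y_1^n)+G(y_1)-G(y_0)<y_1-y_0,\tag{4}$$
*and set $\hat y=\min\{y_1,\ u/(1-vy_1^{n-1})\}$. There is $\gamma>0$, depending on $\lambda,p_F,p_S$ only through $u,v$, such that the following hold with $t_k=e^{\gamma k}$.*

*(a) Uniformly over initial states with $y\le y_0$ and $N\le k\sqrt{t_k}$, the time average of $y$ on $[0,t_k]$ is at most $\hat y+o(1)$ with probability $1-o(1)$.*

*(b) If $a_F+a_S\hat y<\lambda$ and the system is stable, then in stationarity, for large $k$,*
$$\mathbf P\{N>k\sqrt{t_k}\}\ge\tfrac14\mathbf P\{y\le y_0\}.$$

*Proof.* All quantities refer to the slow class unless stated otherwise. Let $\rho$ be the slope of the chord of $G$ over $[y_0,y_1]$. Then $\rho<1$ by (4), and both $G'(y_0)$ and $vy_1^{n-1}$ are at most $\rho$.

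*A barrier.* For small $\eta>0$, define
$$w_1=y_1,\qquad w_{i+1}=y_0+G(w_i)-G(y_0)+\eta(1+1/i).$$
By (4) and induction,
$$w_1-w_2>u(1-w_1^n),\qquad w_i-w_{i+1}>G(w_{i-1})-G(w_i)\ge0\quad(i\ge2).\tag{5}$$
Moreover $y_0+\eta\le\lim_iw_i\le y_0+\eta/(1-\rho)$. For small $\eta$ we can therefore choose $L_0$ and $\rho_1$ with $G'(w_{L_0})<\rho_1<1$. Choose $L\ge L_0$ with $\rho_1^{L+1-L_0}\le\eta/2$.

Start with $y\le y_0$, and let $\tau$ be the first time that $s_i>w_i$ for some $i\le L+1$.

*Exit at a level $i\le L$.* Before $\tau$, up to errors $O(1/k)$,
$$\frac{b_1}{\mu_S}\le u(1-s_1^n)-(s_1-w_2),\qquad \frac{b_i}{\mu_S}\le G(w_{i-1})-G(s_i)-(s_i-w_{i+1}).$$
By (5) there is $\zeta\in(0,\eta)$ such that $b_i\le-\zeta$ whenever $s_i\in[w_i-\zeta,w_i]$.

For small $\xi>0$, the function $e^{\xi k_S(s_i-w_i)}$ has nonpositive drift in this range. Below the range its drift is at most $Cke^{-\xi\zeta k_S}$. It starts below $e^{-\xi\zeta k_S}$ and exceeds $1$ upon exit at level $i$. Such an exit by time $t$ thus has probability at most $(1+Ckt)e^{-\xi\zeta k_S}$.

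*Exit at level $L+1$.* Before $\tau$, a server with at least $L_0$ jobs receives arrivals at rate at most $\mu_SG'(w_{L_0})<\mu_S\rho_1$. We can therefore couple the initially idle servers with independent M/M/1 queues $R_j$ of load $\rho_1$, started empty, so that $Q_j\le L_0+R_j$ until $\tau$.

Exit requires more than $\eta k_S$ of the $R_j$ to exceed $L-L_0$. At any fixed time each does so with probability at most $\eta/2$. By Hoeffding's inequality, the probability that at least $\eta k_S-1$ do so is at most $e^{-\gamma'k}$, for some $\gamma'>0$. The total jump rate is $O(k)$, so exit at this level by time $t$ has probability at most $Ckte^{-\gamma'k}$.

*Conclusion.* For small $\gamma$, we have shown that $y\le y_1$ throughout $[0,t_k]$ with probability $1-o(1)$. On that event,
$$D_S\le a_S\big(u-(1-vy_1^{n-1})y\big).$$
The martingale parts of $N_S/k$ and $N/k$ have variance $O(t_k)$. Since $N_S(t_k)\ge0$ and $N_S(0)/k=o(t_k)$, part (a) follows.

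Under the hypothesis of (b), equation (2) and part (a) show that $N(t_k)/k$ is at least a constant multiple of $t_k$ with probability $1-o(1)$. So from any state with $y\le y_0$, at least one of $N(0)$ and $N(t_k)$ exceeds $k\sqrt{t_k}$ with probability at least $1/2$. Stationarity gives (b). ∎

**Theorem 4.** *Suppose that some $y_1\in(0,1)$ satisfies*
$$\lambda h(y_1)<a_Sy_1<\lambda-a_F.$$
*Then the policy is not scalable. More precisely, if the system is stable for all large $k$ and $\mathbf E[T_k]$ is bounded, then some higher moment of $T_k$ grows at least exponentially in $k$.*

*Proof.* Take $u=\lambda p_S/a_S$ and $v=\lambda(1-p_F)/a_S$. Condition (4) holds for $y_0=0$, and hence for some $y_0>0$. Also $a_F+a_S\hat y<\lambda$.

By Little's law, $\mathbf E[N]\le Kk$ for some $K$. Start in stationarity and condition on no arrivals during $[0,t_0]$, an event of probability $e^{-\lambda kt_0}$. A slow server holding $Q$ jobs is still busy at $t_0$ with probability at most $Q/(\mu_St_0)$. The conditional mean of $y(t_0)$ is thus at most $K/(a_St_0)$. Taking $t_0=2K/(a_Sy_0)$ gives
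$$\mathbf P\{y\le y_0\}\ge\tfrac12e^{-\lambda kt_0}.$$
With $t=\sqrt{t_k}/4$, Lemma 3(b) yields $\mathbf P\{N>4kt\}\ge e^{-Ck}$.

The mean number of jobs present that are older than $t$ is $\lambda k\,\mathbf E[(T_k-t)^+]$. The number of younger jobs exceeds $3kt$ with probability at most $e^{-kt}$. Hence, for large $k$,
$$\mathbf E[T_k^j]\ge t^{j-1}\mathbf E[(T_k-t)^+]\ge\tfrac12t^je^{-Ck}.$$
This grows exponentially once $j$ is large enough. ∎

**Corollary 1 (phase diagram).** *Exclude the parameters for which $\Delta_F=0$, $\Delta_S=0$, $\lambda(1-p_F)=a_S$, or $z_S$ is a multiple root of $H_S(z)-a_Sz$. These form a null set of triples $(\lambda,p_F,p_S)$. For all other parameters with $p_S>0$:*

| Phase | Condition | Behavior |
|---|---|---|
| I | $\Delta_F>0$ and $\Delta_S>0$ | scalable |
| II | $\Delta_F>0$, $\Delta_S<0$ and $\lambda(1-p_F)>a_S$ | stable for all large $k$, not scalable |
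| III | otherwise | unstable for all large $k$ |

*Proof.* The excluded parameters lie on finitely many algebraic surfaces. Theorems 1 and 3 cover Phases I and III, and Theorem 2 gives stability in Phase II. There $z_S<1$ is a simple root, so any $y_1$ slightly above $z_S$ satisfies the hypothesis of Theorem 4. ∎

### 4.4 Mean Response Time

Theorem 4 does not say which moment diverges. We now give two regimes in which the mean does. In this subsection $u=\lambda p_S/a_S$ and $v=\lambda(1-p_F)/a_S$.

Suppose $v>1$ and $u\le v$. Then $z_F<1$, and its defining equation gives
$$a_Fz_F+a_Svz_F^m=\lambda,\qquad\Delta_F=a_S(1-vz_F^m).$$
If $vz_F^m<1$, Theorem 2 gives stability for large $k$. Limit points of the stationary laws have $x\ge z_F$, by Lemma 1(d). Since $a_F\mathbf E[x]+a_S\mathbf E[y]=\lambda$, it follows that
$$\limsup_k\mathbf E[y]\le vz_F^m.\tag{6}$$

**Theorem 5.** *Suppose $v>1$ and $u\le v$. Suppose there are $y_0,y_1$ with $vz_F^m<y_0<y_1<1$ that satisfy (4) and $a_F+a_S\hat y<\lambda$. Then, for some $\gamma>0$ and all large $k$, the system is stable and*
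$$\mathbf P\{N>ke^{\gamma k}\}\ge\gamma,\qquad\mathbf E[T_k]\ge\gamma e^{\gamma k}.$$

*Proof.* By (6) and Markov's inequality, $\liminf_k\mathbf P\{y\le y_0\}>0$. Apply Lemma 3(b) and Little's law. ∎

The second regime includes systems whose fixed point equations give no warning. We show that entering the trap has a smaller exponential cost than the exponent of the time spent there.

**Theorem 6.** *Consider JIQ-$(d_F,d_S)$ with $d_S\ge2$, and fix $0<\omega<d_F/a_F$. Set*
$$\lambda=1-\varepsilon,\qquad p_F=1-\frac{a_S(1+\omega\varepsilon)}{\lambda},\qquad p_S=\frac{2a_S\omega\varepsilon}{\lambda}.$$
*For every sufficiently small fixed $\varepsilon>0$, there is $\gamma>0$ such that the system is stable and $\mathbf E[T_k]\ge e^{\gamma k}$ for all large $k$.*

*If also $\omega>(d_S-1)/a_S$, then for small $\varepsilon$ equations (1) have exactly one solution in $[0,1]^2$, and the mean response time predicted from it is finite.*

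*Proof.* Here $v=1+\omega\varepsilon$ and $u=2\omega\varepsilon$. Constants $C,\gamma$ in this proof do not depend on $\varepsilon$.

*The fixed point.* Solutions of the first equation in (1) have the form
$$y=1-\varepsilon w,\qquad x=1-\varepsilon(1-a_Sw)/a_F,\qquad 0\le w\le1/a_S.$$
After division by $a_S\varepsilon$, the second equation becomes
$$\omega-m(1-a_Sw)/a_F-(n-1)w+O(\varepsilon)=0,$$
where the error is a polynomial whose $w$-derivative is also $O(\varepsilon)$. If $(n-1)/a_S<\omega<m/a_F$, the affine part has opposite signs at the two endpoints. There is then exactly one root, and it is interior. At this root $J>0$ and $D_c=0$ in each class, so $\beta_1<\mu_c$. The predicted queue lengths have geometric tails and finite means.

*Stability.* Expanding the equation for $z_F$ gives
$$1-vz_F^m=\varepsilon\,\frac{m-a_F\omega}{a_F+ma_S}+O(\varepsilon^2).$$
So the system is stable for large $k$, and (6) gives $\mathbf E[1-y]\ge\gamma\varepsilon$.

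*Step 1: some slow queues are moderately short.* Write $\mu=\mu_S$, let $\beta$ be the common arrival rate at busy slow servers, and put
$$\Gamma=J+(1-y)(\mu-\beta).$$
We have $J\ge\mu ux^m(1-y)$ and $\beta\le\mu vx^m$, so $\Gamma\ge\mu\omega\varepsilon(1-y)$. Since $D_S/q_S=\Gamma+\beta-\mu$ has stationary mean zero,
$$\mathbf E[\mu-\beta]=\mathbf E[\Gamma]\ge\gamma\varepsilon^2.$$

Let $W=k_S^{-1}\sum_je^{-\theta Q_j}$, summed over the slow servers. Using $J\le\mu un(1-y)$ and $1-y\le W$, we find
$$\mathcal LW=-\theta\big(\Gamma+(\beta-\mu)W\big)+O(\theta^2W).$$
The function $\log W$ has bounded jumps, so $0=\mathbf E[\mathcal L\log W]\le\mathbf E[\mathcal LW/W]$. Therefore
$$\mathbf E[\Gamma/W]\le\mathbf E[\Gamma]+C\theta.$$

Put $\delta=(40n+2)\omega\varepsilon$, and let $\theta$ be a sufficiently small constant times $\varepsilon$. Then
$$\mathbf E[\Gamma;\,W<4\delta]\le4\delta\big(\mathbf E[\Gamma]+C\theta\big)\le\tfrac12\mathbf E[\Gamma].$$
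As $\Gamma$ is bounded, $\mathbf P\{W\ge4\delta\}\ge p$ for some $p>0$ independent of $k$. On this event, at least $3\delta k_S$ slow servers hold at most $K=\theta^{-1}\log(1/\delta)$ jobs.

*Step 2: emptying some of them is cheap.* From such a state, mark $\lceil3\delta k_S\rceil$ of these servers. Raise the rates of their service clocks to $\mu(1+\kappa)$ during $[0,t_0]$, where $\kappa=\sqrt\varepsilon$ and $t_0=10K/(\mu\kappa)$. The relative entropy of the new law with respect to the old is at most
$$4\delta k_S\,\mu t_0\kappa^2\le\chi k,\qquad\chi=C\sqrt\varepsilon\log(1/\varepsilon).$$

A marked server receives jobs at rate at most $\mu un$ when idle and at most $\mu v$ when busy. Its final queue length is nonnegative. Under the new law, the expected fraction of $[0,t_0]$ for which it is busy is therefore at most
$$\frac{K/(\mu t_0)+un}{\kappa-\omega\varepsilon}\le\frac18 .$$

Let $U$ be an independent uniform time in $[0,t_0]$. Let $\mathcal A$ be the event that $y(U)\le1-\delta$ and at most $k^2$ jobs arrive by $t_0$. The first condition holds if a third of the marked servers are idle. By Markov's inequality, $\mathcal A$ has probability at least $1/2$ under the new law.

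For any two laws, $Q(\mathcal A)\log(1/P(\mathcal A))\le\mathrm{KL}(Q\|P)+\log2$. So $\mathcal A$ has probability at least $e^{-2\chi k}/4$ under the original law.

*Step 3: the other slow queues then drain.* Take $y_0=1-\delta$ and $y_1=1-\delta/2$. Then
$$1-vy_1^{n-1}\ge\delta/2-\omega\varepsilon=10nu.$$
Thus (4) holds and $\hat y\le1/20$. Let $t_k$ be the time given by Lemma 3; its exponent depends on $\varepsilon$.

If $\mathbf P\{N>k\sqrt{t_k}/2\}\ge p/2$, Little's law already gives an exponential lower bound. Otherwise Steps 1 and 2, with stationarity, give
$$\mathbf P\{y\le1-\delta,\ N\le k\sqrt{t_k}\}\ge\tfrac p8e^{-2\chi k}.$$
From these states, Lemma 3(a) shows that the expected fraction of $[0,t_k]$ with $y\le1/4$ is at least $1/2$. Hence
$$\mathbf P\{y\le1/4\}\ge\tfrac p{16}e^{-2\chi k}.$$

*Step 4: the trap is deep.* Apply Lemma 3 again, now with the upper bounds $1/100$ and $3/2$ in place of $u$ and $v$, and with $y_0=1/4$, $y_1=1/3$. Condition (4) holds, and $a_F+a_S/3<\lambda$ for small $\varepsilon$. The resulting exponent $\gamma_0$ does not depend on $\varepsilon$. Part (b) gives
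$$\mathbf E[T_k]\ge\tfrac p{64}\,e^{(\gamma_0/2-2\chi)k}.$$
Since $\chi\to0$ as $\varepsilon\to0$, the theorem follows. ∎

## 5 Numerical Results

We evaluate the conditions above for a system studied in [7], with $q_F=0.2$, $\mu_F/\mu_S=5$ and $d_F=d_S=2$. Here $a_F=5/9$ and $a_S=4/9$. No simulation is involved.

First fix $p_F=0.4$ and $p_S=0.1$. As the load rises, $\Delta_S$ changes sign at $\lambda\approx0.626$, the quantity $\lambda(1-p_F)$ passes $a_S$ at $\lambda=20/27$, and $\Delta_F$ changes sign at $\lambda\approx0.938$. Under either policy, Corollary 1 gives the following picture.

| Load (endpoints rounded) | Behavior for large $k$ |
|---|---|
| 0 to 0.626 | scalable |
| 0.626 to 0.741 | unstable |
| 0.741 to 0.938 | stable, not scalable |
| 0.938 to 1 | unstable |

Raising the load can thus restore stability without restoring scalability.

Next take $\lambda=0.56$ and $p_F=0.2$, so that $v=1.008$ and $vz_F^2<0.437$. Theorem 5 applies to both policies, with $y_0=0.44$ and $y_1=0.5$, for every $0<p_S\le0.003$. Mean response time is then at least exponential in $k$ at only 56% load.

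Finally, for $d_F=d_S=2$, both conclusions of Theorem 6 can hold whenever $a_S>1/3$. In the present system they hold for any $\omega$ between $9/4$ and $18/5$, once $\varepsilon$ is small enough.

## 6 A Rule for $p_F$ and $p_S$

Phase II requires $H_S(z)-a_Sz$ to be positive at $0$ and $1$ but not throughout $[0,1]$. This is impossible if $d_S=1$ or $p_F+p_S\ge1$. We therefore suggest choosing
$$p_F+p_S\ge1,$$
which says that finding an idle slow server should never make a job less likely to use the slow class.

No smaller constant excludes Phase II for all systems: in Theorem 6, $p_F+p_S\to a_F$ as $\varepsilon\to0$, and $a_F$ can be arbitrarily close to $1$. The optimal parameters with $p_S>0$ in Table 1 of [7] all obey the rule. The rule also validates the analysis used to find them.

**Theorem 7.** *Suppose $p_F+p_S\ge1$, $\Delta_F>0$ and $\Delta_S>0$. Then (1) has a unique solution in $[0,1]^2$. The stationary state converges in probability to the corresponding mean field fixed point, any fixed number of queues are asymptotically independent, and $\mathbf E[T_k]$ converges to the mean field value.*

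*Proof.* Let $\nu$ be a limit point of the stationary laws. The tail bounds behind Theorem 1 give $\sigma_F=\sigma_S=0$ almost surely, and hence $\underline s_i\to0$ in each class.

Since $h$ is nonincreasing, the coefficients $I_c$ and $B_c$ are nondecreasing in the other class's busy fraction. Apply Lemma 1(c) to both classes, with coefficients evaluated at $(\underline x,\underline y)$. By (2),
$$0\ge\sum_cq_c\sum_i\underline b_i^c=\lambda-a_F\underline x-a_S\underline y\ge\lambda-\nu(a_Fx+a_Sy)=0.$$
Thus every $\underline b_i^c$ is zero, and $x=\underline x$, $y=\underline y$ almost surely.

If $s_j=\underline s_j$ almost surely for all $j\le i$, then $b_i=\mu(s_{i+1}-\underline s_{i+1})$. As $\nu(b_i)=0$, we get $s_{i+1}=\underline s_{i+1}$ almost surely. By induction, $\nu$ is concentrated at a fixed point.

This fixed point is determined by $(x,y)$, which solves (1). The solution is unique because, after eliminating $x$, the function $\lambda x^mh(y)-a_Sy$ is strictly decreasing in $y$. Exchangeability within classes gives asymptotic independence. The uniform tail bounds and Little's law give convergence of the mean. ∎

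## 7 Conclusion

For JIQ-$(d_F,d_S)$ and JSQ-$(d_F,d_S)$ with exponential service times, stability and scalability are different properties. For $p_S>0$, and outside a null set of parameters, we have found exactly where they differ. Stability at every large size, even together with a unique fixed point, does not rule out an exponentially large mean response time. The condition $p_F+p_S\ge1$ removes the feedback responsible.

Two questions remain. We have shown that the mean diverges in parts of Phase II, but we have not determined whether it diverges throughout that phase. We have also proved asymptotic independence only in the part of Phase I where $p_F+p_S\ge1$.
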